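# Sharp estimation bounds for sets with Barron boundaries under a hard margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a compact set in $\mathbb R^d$ which, on each of $M$ axis-parallel rectangles with disjoint interiors, lies on one side of the graph of a Barron function with constant $C$. Labels are noiseless, and no data fall within distance $\mu\le C/4$ of the boundary. Put $T=C/\mu$. For boundaries in the Barron approximation space, Fourmann stated a risk bound of order $d^3M^2T^2\log(dMT)\log(n)/n$ for $n$ samples. We show that a ReLU network with zero training error achieves the order $d^2M^2T^2\log(dMT)/n$, and that no estimator improves on this by more than the factor $\log(dMT)$ once the bound is below one.

For boundaries in the Fourier-analytic Barron class and $d\ge4$, we determine the minimax risk at confidence $1-\delta\ge0.99$ up to absolute constants, in all parameters at once. It is
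$$\min\Big\{1,\ \frac{V_{d-1}(MT)+Md+\log(1/\delta)}{n}\Big\}$$
for an explicit function $V_{d-1}$. Apart from the term $Md$, a set with $M$ pieces is therefore as hard to learn as a set with one piece and margin $\mu/M$. The lower bounds use rectangles of unrestricted size and position, and we make no claim about training time.

## 1 Introduction

### 1.1 Motivation

#### 1.1.1 Learning a Set from Samples

A learner receives $n$ independent points from an unknown distribution, each labelled according to whether it belongs to an unknown set $\Omega\subset\mathbb R^d$. It returns a classifier, whose *risk* is the probability of mislabelling a new point. When the risk decays like $1/n$, the informative quantity is the numerator, because it says how many samples are needed.

#### 1.1.2 Neural Networks and Barron Boundaries

Functions with a finite first Fourier moment can be approximated by shallow networks at a rate whose exponent does not depend on the dimension [5]. Caragea, Petersen and Voigtlaender [9] used them as a model for decision boundaries: $\Omega$ is covered by $M$ rectangles, and on each of them it is bounded by one such function. The model has two versions. The boundary functions may belong to the Fourier-analytic class $\mathcal B$, or to the class $\mathcal{BA}$ of functions that share its approximation rate.

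#### 1.1.3 Margin Condition

We assume that the data stay at distance more than $\mu$ from $\partial\Omega$. Under this assumption the main theorem of Fourmann [11, Theorem 4.3] states, for $\mathcal{BA}$ with constant $C$ and $T=C/\mu$, that a network with zero training error has, with probability $1-\delta$, risk at most of order
$$\frac{d^3M^2T^2\log(dMT)\,\log n+\log(1/\delta)}{n}.\tag{1}$$
We ask which of the factors in (1) are necessary.

### 1.2 Related Work

Kim, Ohn and Kim [15] obtained fast rates for networks under margin conditions and Hölder boundaries. For Barron boundaries and mass $O(\varepsilon^\gamma)$ within distance $\varepsilon$ of the boundary, García and Petersen gave the upper bound $n^{-\gamma/(\gamma+2)}\log n$ in [12]. In [13] they gave the lower bound $n^{-\gamma/(\gamma+2(d-1)/(d+1))}$ for one piece and $\gamma\ge1$. These results concern the exponent of $n$ for fixed $d$ and $M$. They do not determine the dependence on $d$ or $M$.

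The metric entropy of Barron classes in fixed dimension is studied in [19, 22], and minimax regression rates in [17]. Klusowski and Barron [16] proved high-dimensional lower bounds for sinusoidal networks. One of our packings extends their construction from integer frequencies and codes.

Our statistical argument uses partial concept classes [3]. Their optimal rate is known to be attained by a predictor built from one-inclusion graphs [1]. To obtain a network instead, we use the majority vote of three [2] and adapt its analysis by Rawal and Zhivotovskiy [20]. Other borrowed ideas are credited where they appear.

### 1.3 Our Contribution

Let $0<\mu\le C/4$. Theorem 4.2 shows that the minimax risk at confidence $1-\delta\ge0.99$ lies, up to absolute constants, between the two values of
$$\min\Big\{1,\frac{\Gamma^\pm+\log(1/\delta)}{n}\Big\},$$
where $\Gamma^\pm$ are defined by the following table.

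| Boundary functions | $\Gamma^-$ | $\Gamma^+$ |
|---|---|---|
| $\mathcal{BA}$, $d\ge2$ | $d^2M^2T^2$ | $d^2M^2T^2\log(dMT)$ |
| $\mathcal B$, $d\ge4$ | $V_{d-1}(MT)+Md$ | $V_{d-1}(MT)+Md$ |
| $\mathcal B$, $d=3$ | $MT$ | $MT+M\log M$ |
| $\mathcal B$, $d=2$ | $MT^{2/3}$ | $MT^{2/3}+M\log M$ |

The upper bound is attained by a ReLU network that has zero training error and whose architecture does not depend on $n$.

The first row is the setting of [11]. It removes a factor $d\log n$ from the main term of (1), and shows that the remaining powers of $d$, $M$ and $T$ are necessary. The second row is exact. The function $V_{d-1}$ is given in Definition 2.3, and satisfies
$$V_{d-1}(t)\asymp t^2\log d\quad\text{if }\log t\le d^{1/3},\qquad\qquad V_{d-1}(t)\asymp\frac{\log d}{d}\,t^{\frac{2(d-1)}{d+1}}\quad\text{if }\log t\ge d.$$

The dependence on $M$ in the first two rows is superlinear, although the set has only $M$ pieces. The reason is that $M$ flat rectangles can be stacked inside one margin. Each of them then resolves its boundary function at the scale $\mu/M$. The main work is to show that no arrangement of rectangles is worse.

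### 1.4 Outline

Section 2 measures the complexity of one boundary function and collects two statistical lemmas. Section 3 builds a network for a given set and bounds the complexity of its errors. Section 4 proves the estimation bounds. The appendices contain the proofs about Barron functions and the architecture.

### 1.5 Discussion

Two gaps remain: the factor $\log(dMT)$ for $\mathcal{BA}$, and the term $M\log M$ for $\mathcal B$ when $d\le3$. The estimator knows $d,M,C,\mu$, and we do not show that it can be computed efficiently. As in [11], the size and position of $\Omega$ are unrestricted. The lower bounds use this freedom.

Our network has $O(dM^3T^2)$ neurons, more than the $O(dMT^2)$ in [11], and we do not bound its weights. Some growth in $M$ is unavoidable. For fixed $d$ and $T$, Theorem 3.7 of [11] would classify every point outside the margin with a network of fixed depth having $O(M)$ neurons and non-zero weights. Such networks shatter $O(M\log M)$ points, by [6] and a union bound over the positions of the weights. Proposition 4.1 below gives at least order $M^2$ points. That theorem therefore cannot hold as stated for large $M$, and we do not use it. Its proof treats a point close to the graph of a boundary function as close to $\partial\Omega$, which can fail where the graph leaves its rectangle.

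### 1.6 Notations

- $K$ and $c$ denote positive absolute constants that may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.
- We put $k=d-1$. For $x\in\mathbb R^d$, the vector $x^i\in\mathbb R^k$ is $x$ without its $i$-th coordinate. The same notation is used for sets.
- A *rectangle* is compact and axis-parallel, with non-empty interior.
- $\chi_\Omega$ equals $1$ on $\Omega$ and $-1$ elsewhere. We put $\operatorname{sign}(u)=1$ for $u>0$ and $\operatorname{sign}(u)=-1$ otherwise.
- $\sigma(u)=\max\{u,0\}$ is the ReLU, and $[u]_a^b=\min\{b,\max\{a,u\}\}$. We identify a network with its realization.

We often use Sauer's lemma: a binary class of VC dimension at most $v$ has at most $(es/v)^v$ patterns on $s\ge v$ points. Axis-parallel boxes in $\mathbb R^d$ have VC dimension $2d$.

## 2 General Framework for Estimation under a Hard Margin

**Definition 2.1** ([9, 11]). Let $X\subset\mathbb R^k$ be a rectangle, and put $|\xi|_{X,x_0}=\sup_{z\in X}|\langle\xi,z-x_0\rangle|$. The *Barron class* $\mathcal B_C(X)$ consists of the functions $f:X\to\mathbb R$ of the form
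$$f(z)=b+\int\big(e^{i\langle z,\xi\rangle}-e^{i\langle x_0,\xi\rangle}\big)F(\xi)\,d\xi,\qquad x_0\in X,\quad|b|\le C,\quad\int|\xi|_{X,x_0}|F(\xi)|\,d\xi\le C.$$

**Definition 2.2** ([9, 11]). The *Barron approximation set* $\mathcal{BA}_C(X)$ consists of the functions $f:X\to\mathbb R$ such that, for every $N\ge1$, some shallow ReLU network $\phi$ with $N$ hidden neurons satisfies $\|f-\phi\|_{\sup}\le C\sqrt{k/N}$. Its weights and biases must be bounded by
$$\sqrt C\Big(5+\inf_{x_0\in X}\Big[\|x_0\|_1+\sup_{\xi\ne0}\frac{\|\xi\|_\infty}{|\xi|_{X,x_0}}\Big]\Big).$$

By [9, Proposition 2.2], every $f\in\mathcal B_C(X)$ is uniformly within $KC\sqrt{k/N}$ of a shallow ReLU network with $8N$ hidden neurons. From now on $\mathcal F$ stands for either $\mathcal B$ or $\mathcal{BA}$.

For $s\ge0$ let $L(s)=\sum_{j=1}^k\log(1+s/j)$. This function is increasing and concave, and $L(s)=\log\binom{k+s}{k}$ for integers $s$. The usual bounds on binomial coefficients give
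$$L(s)\asymp s\log(ek/s)\quad(1\le s\le k),\qquad L(s)\asymp k\log(es/k)\quad(s\ge k).\tag{2}$$

**Definition 2.3.** For $t\ge1$, let $p=p(t)$ be the least positive integer with $p^2\binom{k+p}{k}\ge t^2$. Put
$$H=L\big(\min\{p,k\}^2\big),\qquad V_k(t)=\frac{t^2H}{p^2}.$$

**Lemma 2.4.** Let $t,\lambda\ge1$.

(a) $\frac14\binom{k+p-1}{k}\le t^2/p^2\le\binom{k+p}{k}$.

(b) $V_k(\lambda t)\le\lambda^2V_k(t)$. If $k\ge2$, then $V_k(\lambda t)\ge\lambda V_k(t)/9$.

(c) If $\log t\le20k^{1/3}$, then $V_k(t)\asymp t^2\log(k+1)$.

(d) If $t\ge e^k$, then $V_k(t)\asymp k^{-1}\log(k+1)\,t^{2k/(k+2)}$. In particular, $V_1(t)\asymp t^{2/3}$ and $V_2(t)\asymp t$ for all $t\ge1$.

(e) If $k\ge3$, then $V_k(t)\gtrsim t^{6/5}$.

*Proof.* (a) This follows from the minimality of $p$, and from $t\ge1$ when $p=1$.

(b) By concavity, $H/p^2$ does not increase with $p$, which gives the first claim. For $k\ge2$, multiplying $p$ by an integer $a\geq 1$ multiplies $p^2\binom{k+p}k$ by at least $a^4/6$. Hence $p(\lambda t)\le3\sqrt\lambda\,p(t)$. Since $H$ does not decrease with $p$, the second claim follows.

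(c) We have $\binom{k+p}k\ge2^{\min\{p,k\}}$. So $p\lesssim k^{1/3}$ once $k$ exceeds an absolute constant, and (2) applies. For the remaining $k$, the number $t$ is bounded.

(d) If $p>k$, then (a) gives $(p/k)^k/4\le t^2/p^2\le(2ep/k)^k$. Thus $p\asymp kt^{2/(k+2)}$, while $H\asymp k\log(k+1)$. If $p\le k$, then $e^{2k}\le t^2\le k^24^k$, so $k$ and $t$ are bounded.

(e) Here $p^2\binom{k+p}k\ge p^5/6$, so $p\lesssim t^{2/5}$. Also $H\ge\log2$. □

**Definition 2.5.** A finite set $A\subset\mathbb R^k$ is *$\varepsilon$-shattered by $\mathcal F_C$* if there are levels $(r_z)_{z\in A}$ with the following property. For every $\omega\in\{\pm1\}^A$ there are a rectangle $X\supset A$ and $f\in\mathcal F_C(X)$ such that $\omega_z(f(z)-r_z)\ge\varepsilon$ for all $z\in A$.

**Proposition 2.6.** For $t\ge1$, a set that is $(C/t)$-shattered by $\mathcal F_C$ has at most $D(t)$ points, where
$$D(t)=KV_k(t)\ \text{ for }\mathcal B,\qquad D(t)=Kk^2t^2\log(2kt)\ \text{ for }\mathcal{BA}.$$

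**Proposition 2.7.** There is an absolute constant $c_0\in(0,1]$ such that, for every $t\ge1$, some set $A\subset(-1,1)^k$ with $\#A\ge c_0V_k(t)$ has the following property. For every $\omega\in\{\pm1\}^A$ there is $f\in\mathcal B_{C/2}([-1,1]^k)$ with $\omega_zf(z)>c_0C/t$ for all $z\in A$.

These are proved in Appendices A and B. We now turn to the statistical tools.

**Definition 2.8** ([3]). A *partial class* is a set $\mathcal L$ of functions with values in $\{0,1,*\}$. It *shatters* a set if every $\{0,1\}$-valued function on that set is the restriction of a member of $\mathcal L$. Its VC dimension is the largest size of a shattered set.

The next lemma is a form of the disambiguation argument of [3].

**Lemma 2.9.** Let $\mathcal L$ have VC dimension at most $v$, where $v\ge1$. For every list of $s$ points there is a set of at most $\exp(Kv^{3/4}s^{1/4})$ vectors in $\{0,1\}^s$ such that each $\ell\in\mathcal L$ agrees with one of them wherever $\ell\ne*$. We call such a vector a *completion* of $\ell$.

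*Proof.* We may assume $s>v$. For $G\subset\mathcal L$, let $\operatorname{sh}(G)$ be the number of subsets of the list that $G$ shatters. Let $G_0,G_1$ be the members of $G$ with value $0,1$ at a given point $z$. A set shattered by one of them omits $z$. If it is shattered by both, then $G$ also shatters its union with $\{z\}$. Hence $\operatorname{sh}(G)\ge\operatorname{sh}(G_0)+\operatorname{sh}(G_1)$.

Given $\ell$, go through the list, starting from $G=\mathcal L$. At $z$, let $b$ maximize $\operatorname{sh}(G_b)$, with ties going to $0$. If $\ell(z)=1-b$, write $1-b$ and replace $G$ by $G_{1-b}$. Otherwise write $b$.

The function $\ell$ stays in $G$, and each replacement at least halves $\operatorname{sh}(G)$. So there are at most $u=v\log_2(es/v)$ replacements. Their positions determine the written vector. The number of vectors is therefore at most $(es/v)^u\le\exp(Kv^{3/4}s^{1/4})$. □

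The following lemma adapts [20, Proposition 2.2], and the recursion in its proof, to partial classes.

**Lemma 2.10.** Let $\mathcal L$ have VC dimension at most $v$, where $v\ge1$, and let $S\sim P^n$. Let $E_S$ be a set such that $\{(S,z):z\in E_S\}$ is measurable. Suppose that almost surely some $\ell\in\mathcal L$ equals $0$ on $S$ and $1$ on $E_S$. Put $q_r(z_1,\dots,z_r)=\mathbb P(z_1,\dots,z_r\in E_S)$. Then for every integer $r\ge1$,
$$\int q_r^2\,dP^r\le\Big(\frac{K(v+r)}n\Big)^r.$$

*Proof.* Fix a measurable set $A$, and let $S'$ be an independent copy of $S$. Let $Y$ count the points of $S'$ in $E_S\cap A$, and let $R$ count the points of $S$ and $S'$ in $A$.

Condition on the $n$ unordered pairs of corresponding points, and apply Lemma 2.9 to the $R$ points in $A$. Some completion $b$ vanishes on the points from $S$ and has at least $Y$ ones. A fixed $b$ with $|b|$ ones vanishes on the points from $S$ with conditional probability at most $2^{-|b|}$. The conditional mean of $2^Y$ is thus at most the number of completions. By Young's inequality, this number is at most $\exp(\eta R+Kv\eta^{-1/3})$ for every $\eta\in(0,1]$.

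We have $\mathbb Ee^{\eta R}\le e^{4\eta nP(A)}$ and $\mathbb E[2^Y\mid S]=(1+P(E_S\cap A))^n\ge2^{nP(E_S\cap A)}$. Therefore
$$\mathbb E\,2^{nP(E_S\cap A)}\le\exp\big(4\eta nP(A)+Kv\eta^{-1/3}\big).\tag{3}$$

Let $G$ be an event depending on $S$, with $\mathbb P(G)>0$, and put $q_G(z)=\mathbb P(z\in E_S\mid G)$. For $a\in(0,1)$, apply (3) with $A=\{q_G>a\}$ and $\eta=a/8$. Jensen's inequality, conditionally on $G$, gives
$$(\log2-\tfrac12)\,naP(q_G>a)\le Kva^{-1/3}+\log(1/\mathbb P(G)).$$
Integrating over $a$, we obtain for every $\alpha\ge3/2$
$$\int q_G^\alpha\,dP\le\frac Kn\big(v+\log(1/\mathbb P(G))\big).$$

Take $G=\{z_1,\dots,z_j\in E_S\}$ and use $\log(1/q)\le2rq^{-1/(2r)}$. This yields
$$\int q_{j+1}^\alpha\,dP(z_{j+1})\le\frac{K(v+2r)}n\,q_j^{\alpha-1/(2r)}.$$
Apply this $r$ times, starting from $\alpha=2$ and ending at $q_0=1$. □

## 3 Approximation of a Barron-bounded Set and the Complexity of Its Errors

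From now on $d\ge2$, $M\ge1$, $0<\mu\le C/4$ and $T=C/\mu$.

**Definition 3.1** ([9, 11]). A compact set $\Omega\subset\mathbb R^d$ belongs to $\mathcal{BB}^{\mathcal F}_{C,M}$ if it is covered by rectangles $Q_1,\dots,Q_M$ with disjoint interiors such that
$$\Omega\cap Q_m=\{x\in Q_m:\theta_mx_{i_m}\le f_m(x^{i_m})\}$$
for some $i_m\in\{1,\dots,d\}$, $\theta_m\in\{\pm1\}$ and $f_m\in\mathcal F_C(Q_m^{i_m})$.

The class in [11, Theorem 4.3] is the case $\mathcal F=\mathcal{BA}$.

We attach to each set a network and a partial function that certifies where the network can be wrong. The risk will depend on the VC dimension of these certificates, and not on the size of the network.

**Theorem 3.2.** To each $\Omega\in\mathcal{BB}^{\mathcal F}_{C,M}$ one can associate a ReLU network $\Phi_\Omega$ and a function $\ell_\Omega:\mathbb R^d\times\{\pm1\}\to\{0,1,*\}$ with the following properties.

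(i) If $\operatorname{dist}(x,\partial\Omega)>\mu$, then $\ell_\Omega(x,\chi_\Omega(x))=0$.

(ii) If $\operatorname{sign}\Phi_\Omega(x)\ne y$, then $\ell_\Omega(x,y)=1$.

(iii) The partial class $\{\ell_\Omega:\Omega\in\mathcal{BB}^{\mathcal F}_{C,M}\}$ has VC dimension at most $K\Gamma^+$.

The networks share one architecture, with five hidden layers and at most $KdM^3T^2$ neurons.

*Proof.* Fix a cover of each $\Omega$ as in Definition 3.1, and put
$$\tau=\frac{\mu}{256M},\qquad\beta=\frac\mu{1024},\qquad J=\min\{M+1,2d\}.$$
Steps 1 to 4 give the construction and prove (i) and (ii). Steps 5 to 7 prove (iii). The architecture is described in Appendix C.

**Step 1: simplifying the rectangles.** Each $Q_m$ is defined by $2d$ inequalities, which we call its *sides*. Mark the two sides in coordinate $i_m$. For each pair of rectangles there is a coordinate in which one ends no later than the other begins. Choose one such coordinate and mark the two facing sides.

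Each rectangle now has at most $J$ marked sides. Let $U_m\supset Q_m$ be the product of possibly unbounded intervals that they define. The interior of $U_m$ meets no other rectangle, so
$$\Omega\cap\operatorname{int}U_m\subset Q_m.\tag{4}$$
Let $Q'_m$ be the box of points of $Q_m$ that satisfy every unmarked side with slack at least $\mu/4$. It may be empty.

Call $m$ *thin* if one of the intervals of $U_m$ is shorter than $16\tau$, and *thick* otherwise. All sums over $m$ below run over thick indices. For thick $m$, let $h_m$ be the length of $Q_m$ in coordinate $i_m$, and put
$$w_m=\tau\Big\lfloor\frac{\min\{h_m,\mu\}}{16\tau}\Big\rfloor .$$
Then $w_m\ge\tau$ and $\min\{h_m,\mu\}/32\le w_m\le\min\{h_m,\mu\}/16$.

Move every side of $U_m$ inwards to a multiple of $\tau$. The two sides in coordinate $i_m$ are moved by an amount in $(w_m,w_m+\tau]$, and the others by an amount in $(0,\tau]$. This gives a non-empty box $U_m^-\subset\operatorname{int}U_m$. Let $\pi_m$ be the coordinatewise projection onto $U_m^-$, and define
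$$\rho_m(x)=\|x-\pi_m(x)\|_1,\qquad a_m(x)=\big[2-4\rho_m(x)/\mu\big]_0^1,\qquad W(x)=\sum_mw_ma_m(x).$$
The function $\rho_m$ is the $\ell^1$-distance to $U_m^-$. On $Q_m$ it is at most $w_m+J\tau\le\mu/16+\mu/128$.

**Step 2: deep points have large weight.** We claim that $W(x)\ge2\beta$ whenever the closed ball of radius $\mu$ about $x$ lies in $\Omega$. The argument is an elementary case of the plank theorem [4].

Suppose that $W(x)<2\beta$, and let $I$ be the set of thick $m$ with $\rho_m(x)\le\mu/4$. Then $\sum_{m\in I}w_m<\mu/512$, hence $\sum_{m\in I}h_m<\mu/16$. The rectangles that are thin or indexed by $I$ therefore lie in coordinate slabs of total width less than $\mu/16+16M\tau=\mu/8$.

Choosing one coordinate at a time, we find $x'$ outside these slabs with $\|x'-x\|_1\le\mu/8$. Since $x'\in\Omega$, it lies in some thick $Q_m$ with $m\notin I$. But then $\rho_m(x)\le\mu/8+\mu/16+\mu/128<\mu/4$, a contradiction.

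**Step 3: the certificates.** For thick $m$ and $z\in Q_m$, put $g_m(z)=(f_m(z^{i_m})-\theta_mz_{i_m})/w_m$. Define local partial functions by
$$\ell_m(z,1)=\begin{cases}0&z\in Q'_m\text{ and }g_m(z)\ge1,\\1&z\notin Q'_m\text{ or }g_m(z)\le\frac12,\end{cases}\qquad\ell_m(z,-1)=\begin{cases}0&z\notin Q_m\text{ or }g_m(z)\le-1,\\1&z\in Q_m\text{ and }g_m(z)\ge-\frac12,\end{cases}\tag{5}$$
with value $*$ otherwise.

Call $(x,y)$ *uncovered* if $y=1$ and $W(x)<2\beta$. Let $W_1(x,y)$ be the sum of $w_ma_m(x)$ over those $m$ with $\ell_m(\pi_m(x),y)=1$. We define:

- $\ell_\Omega(x,y)=0$ if $(x,y)$ is not uncovered, and $\ell_m(\pi_m(x),y)=0$ whenever $a_m(x)>0$;
- $\ell_\Omega(x,y)=1$ if $(x,y)$ is uncovered, or if $W(x)\ge\beta$ and $W_1(x,y)\ge W(x)/4$;
- $\ell_\Omega(x,y)=*$ otherwise.

The first two cases exclude each other.

To prove (i), let $\operatorname{dist}(x,\partial\Omega)>\mu$. By Step 2, $(x,\chi_\Omega(x))$ is not uncovered. Let $a_m(x)>0$ and $z=\pi_m(x)$. Then $\|z-x\|_2<\mu/2$, so $\chi_\Omega=\chi_\Omega(x)$ on the ball of radius $\mu/2$ about $z$.

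Suppose $x\in\Omega$. Then $z\in Q_m$ by (4). Moving $z$ by $\mu/4$ towards an unmarked side keeps it in $\Omega\cap\operatorname{int}U_m$, and hence in $Q_m$. Thus $z\in Q'_m$. Also $z+\theta_mw_me_{i_m}\in\Omega\cap Q_m$, which gives $g_m(z)\ge1$.

Suppose $x\notin\Omega$ and $z\in Q_m$. Then $z-\theta_mw_me_{i_m}\in Q_m\setminus\Omega$, which gives $g_m(z)<-1$. This proves (i).

**Step 4: the network.** Choose a shallow network $\phi_m$ that is uniformly within $w_m/4$ of $f_m$. Since $w_m\ge\tau$, it needs at most $KdM^2T^2$ neurons. Put
$$\psi_m(z)=\sigma\bigg(\Big[\frac12+\frac{2(\phi_m(z^{i_m})-\theta_mz_{i_m})}{w_m}\Big]_0^1-\sum_{\text{unmarked sides}}\sigma\Big(1-\frac{4\,\mathrm{slack}(z)}\mu\Big)\bigg),$$
where the slack of a side is an affine function that is negative exactly where the side is violated.

Then $0\le\psi_m\le1$. Let $z\in U_m$. If $\ell_m(z,1)\ne1$, then $\psi_m(z)=1$. If $\ell_m(z,-1)\ne1$, then $\psi_m(z)=0$. Define
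$$\Phi_\Omega(x)=\sum_mw_m\Big(2\min\{a_m(x),\psi_m(\pi_m(x))\}-a_m(x)\Big)-\beta.$$
The $m$-th term has absolute value at most $w_ma_m(x)$. It equals $yw_ma_m(x)$ unless $\ell_m(\pi_m(x),y)=1$. Hence
$$|\Phi_\Omega+\beta|\le W,\qquad y(\Phi_\Omega+\beta)\ge W-2W_1.$$
If $y=-1$ and $\Phi_\Omega(x)>0$, this gives $W>\beta$ and $W_1>W/2$. If $y=1$, $\Phi_\Omega(x)\le0$ and $(x,y)$ is not uncovered, it gives $W-2W_1\le\beta\le W/2$. This proves (ii).

**Step 5: the local classes.** Fix $(i,\theta,w)$, and consider all partial functions of the form (5) with these parameters. The boxes $Q'\subset Q$ and the function $f\in\mathcal F_C(Q^i)$ are free. We claim that this class has VC dimension at most
$$v(w)=K\big(d+D(4C/w)\big).$$

At least half of the points of a shattered set have the same label. Say that there are $s$ of them, with $s\ge2d+D$ and $D=D(4C/w)$. The relevant box ($Q'$ for label $1$, and $Q$ for label $-1$) cuts out at most $(es/2d)^{2d}$ subsets $A$. Outside $A$, the value of (5) is determined.

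Consider the $\{0,1\}$-patterns belonging to one $A$. A set that they shatter has distinct projections $z^i$. These projections are $(w/4)$-shattered by $\mathcal F_C$, at the levels $\theta z_i\pm3w/4$. By Proposition 2.6 and Sauer's lemma, $2^s\le(es/2d)^{2d}(es/D)^D$. Thus $s\lesssim d+D$, as claimed.

Put $\Sigma=M\max_w v(w)\,w/\beta$, where $w$ ranges over $\{\tau,2\tau,\dots,\mu/16\}$.

**Step 6: sampling the rectangles.** Suppose that the functions $\ell_\Omega$ shatter $(x_1,y_1),\dots,(x_s,y_s)$. We show that
$$s\lesssim\Sigma+MJ\log(2dM).\tag{6}$$

The *geometry* of $\Omega$ on these points is the following record. It lists the thick indices with their $i_m,\theta_m,w_m$. For each side of $U_m^-$, it lists the coordinate, the orientation, and the $s$ amounts by which the points $x_l$ violate that side, each capped at $\mu$.

As a side moves along $\tau\mathbb Z$, each capped amount is monotone and takes at most $256M+2$ values. So their vector takes at most $KMs$ values, and there are at most $(2dMs)^{KMJ}$ geometries. The geometry determines all $a_m(x_l)$ and the uncovered points. It also determines $\pi_m(x_l)$ whenever $a_m(x_l)>0$.

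We now use competing exponential clocks. Let $E_1,\dots,E_M$ be independent exponential variables with mean one. Assign $x_l$ to the index $m$ with $a_m(x_l)>0$ that minimizes $E_m/(w_ma_m(x_l))$, provided that this minimum is at most $1/\beta$. Otherwise leave $x_l$ unassigned. For a fixed geometry, the assignment is determined by the position of $(E_m)$ relative to at most $sM^2$ hyperplanes. Almost surely it is one of at most $(sM^2+1)^M$ possibilities.

The *cost* of an assignment is the sum of $v(w_m)$ over the indices that receive a point. An index receives a point only if $E_m\le w_m/\beta$. The expected cost is therefore at most $\Sigma$.

Call a point *detected* if it is uncovered, or if it is assigned to an $m$ with $\ell_m(\pi_m(x_l),y_l)=1$. The minimum above is exponential with rate $W(x_l)$. It is independent of the minimizer, which equals $m$ with probability $w_ma_m(x_l)/W(x_l)$. Hence a point with $\ell_\Omega=1$ that is not uncovered is detected with probability
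$$\frac{W_1}W\big(1-e^{-W/\beta}\big)\ge\frac{1-e^{-1}}4>\frac17.$$

At least $2^{s-1}$ patterns $\omega\in\{0,1\}^s$ have $s/2$ or more ones. Take such an $\omega$, and a set $\Omega$ whose certificate realizes it. The expected number of detected points is at least $s/14$. So at least $s/28$ points are detected with probability at least $1/28$. The cost exceeds $29\Sigma$ with probability at most $1/29$. We can therefore fix an assignment with at least $s/28$ detected points and cost at most $29\Sigma$.

For each $m$, apply Lemma 2.9 to the local class of Step 5 and the list of the $s_m$ pairs $(\pi_m(x_l),y_l)$ assigned to $m$. Choose a completion of $\ell_m$. Define $b\in\{0,1\}^s$ to be $1$ at uncovered points, the value of the completion at the other assigned points, and $0$ elsewhere. Then $b_l=1$ at detected points, and $b_l=0$ whenever $\omega_l=0$.

So $b\le\omega$, and $b$ has at least $s/28$ ones. One vector $b$ can thus arise from at most $2^{s-s/28}$ patterns, and at least $2^{s/28-1}$ different vectors $b$ occur.

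On the other hand, $b$ is determined by the geometry, the assignment and the completions. For a fixed geometry and assignment, Hölder's inequality bounds the number of choices of completions by
$$\exp\Big(K\sum_{m:\,s_m>0}v(w_m)^{3/4}s_m^{1/4}\Big)\le\exp\big(K\Sigma^{3/4}s^{1/4}\big).$$
Comparing the two counts gives $s\lesssim MJ\log(2dMs)+\Sigma^{3/4}s^{1/4}$. Since $MJ\le2dM$, this implies (6).

**Step 7: evaluating the bound.** With $\lambda=\mu/w$, we have
$$\Sigma\lesssim Md+M\max_{16\le\lambda\le256M}\frac{D(4T\lambda)}\lambda.$$

For $\mathcal{BA}$, this is at most $Kd^2M^2T^2\log(dMT)$, which also dominates $MJ\log(2dM)$.

For $\mathcal B$ and $d\ge3$, Lemma 2.4(b) gives $\Sigma\lesssim Md+V_k(MT)$. For $d=2$, Lemma 2.4(d) gives $\Sigma\lesssim MT^{2/3}$. When $d\le3$, the last term of (6) is at most $KM\log(2M)$, which settles these two dimensions.

Finally let $d\ge4$. If $M\le d^{10}$, then $MJ\log(2dM)\lesssim M^2\log d\lesssim V_k(M)$ by Lemma 2.4(c). If $M>d^{10}$, then $MJ\log(2dM)\lesssim M^{11/10}\log M\lesssim V_k(M)$ by Lemma 2.4(e). Since $V_k(M)\le9V_k(MT)$, this proves (iii). □

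## 4 Matching Estimation Bounds

Call $(\Omega,\mathcal D)$ *admissible* if $\Omega\in\mathcal{BB}^{\mathcal F}_{C,M}$ and $\mathcal D$ is a Borel probability measure on $\mathbb R^d$ with
$$\mathbb P_{x\sim\mathcal D}\big(\operatorname{dist}(x,\partial\Omega)>\mu\big)=1.$$
The sample is $S=((x_j,\chi_\Omega(x_j)))_{j=1}^n$, with independent $x_j\sim\mathcal D$. The risk of a classifier $h$ is $\mathcal R(h)=\mathbb P_{x\sim\mathcal D}(h(x)\ne\chi_\Omega(x))$.

We say that $\Omega$ *fits* a list of labelled points if it gives them their labels and all of them are at distance more than $\mu$ from $\partial\Omega$.

**Proposition 4.1.** There is a set of at least $\max\{2,c\,\Gamma^-\}$ points in $\mathbb R^d$ such that each of its labellings is fitted by some $\Omega\in\mathcal{BB}^{\mathcal F}_{C,M}$.

*Proof.* It suffices to treat each term of $\Gamma^-$ separately.

**Step 1: the term $Md$.** Let $x_*=-10\mu e_d$, and consider the $d$ points $x_*+8\mu e_j$. The rectangles $x_*+\prod_j[-2\mu,b_j]$ with $b_j\in\{2\mu,10\mu\}$ fit all their labellings. They lie in $\{x_d\le0\}$, so they satisfy Definition 3.1 with $f=0$. Taking $M$ distant translates along $e_1$ gives $Md\geq2$ points.

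**Step 2: stacking.** Let $A$ be a finite subset of the interior of a rectangle $X\subset\mathbb R^k$. Suppose that for every $\omega\in\{\pm1\}^A$ there is a continuous $f_\omega$ with $\omega_zf_\omega(z)>2\mu/M$ on $A$. After dilating the variable $z$, we may assume that the ball of radius $2\mu$ about each point of $A$ lies in $X$, and that the inequality holds on the whole ball.

Divide $[-2\mu,2\mu]$ into $M$ equal intervals $I_m$, with midpoints $t_m$. Put $\theta_m=(-1)^{m+1}$, and let $\zeta(t)=\theta_m(t-t_m)$ on $I_m$. Because the signs alternate, $\zeta$ is well defined and continuous. Also $|\zeta|\le2\mu/M$. Define the compact set
$$\Omega_\omega=\{(z,t)\in X\times[-2\mu,2\mu]:\zeta(t)\le f_\omega(z)\}.$$
On the rectangle $X\times I_m$ it is given by $\theta_mt\le f_\omega(z)+\theta_mt_m$. The ball of radius $2\mu$ about $(z,0)$, for $z\in A$, lies inside $\Omega_\omega$ if $\omega_z=1$ and outside it if $\omega_z=-1$.

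So $\Omega_\omega$ fits the labelling $\omega$ of $A\times\{0\}$. It belongs to $\mathcal{BB}^{\mathcal F}_{C,M}$ as soon as all the functions $f_\omega+\theta_mt_m$ lie in $\mathcal F_C(X)$.

**Step 3: the class $\mathcal B$.** This class is invariant under dilations and translations of $z$. Adding a constant of size at most $2\mu\le C/2$ maps $\mathcal B_{C/2}$ into $\mathcal B_C$.

If $t=c_0MT/2\ge1$, apply Step 2 to Proposition 2.7. By Lemma 2.4(b), we obtain at least $cV_k(MT)$ points. If $t<1$, then $V_k(MT)\lesssim\log d$ and Step 1 suffices. For $d=2$, take instead $M$ distant translates along $e_1$ of the construction with one rectangle. This gives at least $cMT^{2/3}$ points.

**Step 4: the class $\mathcal{BA}$.** Let $N=\lfloor kM^2T^2/64\rfloor$. If $N=0$, Step 1 suffices. Otherwise let $X=[0,N]\times[-1,1]^{k-1}$, and write its points as $(z_1,z')$. Let $A$ consist of the $Nk$ points with $z_1=j+\frac12$ for $0\le j<N$, and $z'\in\{0,e_1/2,\dots,e_{k-1}/2\}$.

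Given $\omega$, let $\alpha_j(z')$ be the affine function that interpolates $\omega$ at the $k$ points with $z_1=j+\frac12$. It satisfies $|\alpha_j|\le4k-3$ on $[-1,1]^{k-1}$. Put
$$f_\omega(z)=\frac{4\mu}M\bigg(-1+\sum_{j=0}^{N-1}\Big(\big[1+\alpha_j(z')+16k(z_1-j-\tfrac12)\big]_0^2-\big[8(z_1-j-\tfrac34)\big]_0^2\Big)\bigg).$$
On $X$, the $j$-th summand takes values in $[0,2]$ and vanishes unless $j<z_1<j+1$. Hence $f_\omega=(4\mu/M)\,\omega$ on $A$, and
$$\|f_\omega\|_{\sup}\le4\mu/M\le C\sqrt{k/(4N)}.$$
So $f_\omega+\theta_mt_m$ is exactly a shallow network with $4N$ neurons. For fewer neurons, the constant $\theta_mt_m$ approximates it with the accuracy required by Definition 2.2.

It remains to meet the bound on the weights. After the dilation of Step 2, rescale the neurons of these finitely many networks so that all inner weights are at most $\sqrt C/2$. Then translate $z_1$ by a large number $R$. The inner biases grow by at most $R\sqrt C/2$, and the other parameters do not change. The permitted bound is now at least $R\sqrt C$, so it holds for large $R$. We obtain $Nk\gtrsim d^2M^2T^2$ points. □

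**Theorem 4.2.** There are absolute constants $K,c>0$ such that the following holds. Let $d\ge2$, $M,n\ge1$, $0<\mu\le C/4$, $T=C/\mu$ and $\mathcal F\in\{\mathcal B,\mathcal{BA}\}$. Let $\Gamma^\pm$ be as in Section 1.3.

(i) There is a measurable rule $S\mapsto\Phi_S$ whose values are ReLU networks of one architecture, with seven hidden layers and at most $KdM^3T^2$ neurons. For every admissible pair, $\operatorname{sign}\Phi_S$ almost surely makes no error on $S$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal R(\operatorname{sign}\Phi_S)\le K\,\frac{\Gamma^++\log(1/\delta)}n.$$

(ii) For every $\delta\in(0,1/100]$ and every learning rule $S\mapsto h_S$, there is an admissible pair for which, with probability greater than $\delta$,
$$\mathcal R(h_S)\ge c\min\Big\{1,\frac{\Gamma^-+\log(1/\delta)}n\Big\}.$$

In particular, for $\mathcal F=\mathcal B$ and $d\ge4$, both bounds hold with $\Gamma^\pm=V_{d-1}(MT)+Md$.

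*Proof.* (i) Consider the rule that selects a set $\Omega'\in\mathcal{BB}^{\mathcal F}_{C,M}$ fitting a given labelled list and returns $\Phi_{\Omega'}$. The selection can be made measurable. Indeed, the lists of a given length fitted by one $\Omega'$ form an open set. Countably many of these open sets cover their union, and we take the first one that contains the list. Almost surely the true set fits $S$, so the rule is defined on every part of $S$.

Split $S$ into blocks $S_1,S_2,S_3$, each of size at least $\lfloor n/3\rfloor$. Let $\Phi_j$ be the output of the rule on $S$ with $S_j$ removed. Let $\Phi_S$ be the pointwise median of $\Phi_1,\Phi_2,\Phi_3$. Its sign is the majority of their signs. By Theorem 3.2(i) and (ii), each sample point is classified correctly by at least two of them. So the training error is zero.

The risk bound is trivial for $n\le2$, so let $n\ge3$. Let $P$ be the law of $(x,\chi_\Omega(x))$, and put $\mathcal E_j=\{(x,y):\operatorname{sign}\Phi_j(x)\ne y\}$. Then
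$$\mathcal R(\operatorname{sign}\Phi_S)\le P(\mathcal E_1\cap\mathcal E_2)+P(\mathcal E_1\cap\mathcal E_3)+P(\mathcal E_2\cap\mathcal E_3).$$

Condition on $S_3$. Then $\mathcal E_1$ depends only on $S_2$, and $\mathcal E_2$ depends only on $S_1$. By Theorem 3.2, both satisfy the hypothesis of Lemma 2.10 with $v=K\Gamma^+$. Let $q_r^{(1)},q_r^{(2)}$ be the corresponding functions. Independence and the Cauchy–Schwarz inequality give
$$\mathbb E\big[P(\mathcal E_1\cap\mathcal E_2)^r\mid S_3\big]=\int q_r^{(1)}q_r^{(2)}\,dP^r\le\Big(\frac{K(\Gamma^++r)}n\Big)^r.$$
The other two pairs are treated in the same way. Markov's inequality with $r=\lceil\log(3/\delta)\rceil$ and a union bound prove (i).

(ii) We use the classical lower bound [8, 10]. Suppose that a rule learns all labellings of a set of $s\ge2$ points, under all distributions on that set, with risk at most $\varepsilon\le1/8$ and confidence $1-\delta\ge0.99$. Then $n\ge c(s+\log(1/\delta))/\varepsilon$.

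Apply this to the set from Proposition 4.1. Each of its labellings, together with any distribution on it, comes from an admissible pair. □

## A Proof of Proposition 2.6

### The class $\mathcal{BA}$

Let $s$ points be $(C/t)$-shattered, and put $N=\lceil4kt^2\rceil$. Shallow networks with $N$ neurons approximate every function of the class within $C/(2t)$. They therefore realize all sign patterns relative to the levels.

Put $R=(k+1)N+1$, and assume $s\ge R$. The neurons have at most $(es/(k+1))^{(k+1)N}$ joint activation patterns. For each of them, the outputs lie in a linear space of dimension at most $R$, which yields at most $(es/R)^R$ sign patterns. Hence $2^s\le(es/(k+1))^{2R}$, and $s\lesssim kN\log(2N)$.

### The class $\mathcal B$

We use three facts about a standard Gaussian vector $\gamma\in\mathbb R^s$.

- A $1$-Lipschitz function of $\gamma$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
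- A centred Gaussian process with smaller increments in $L^2$ has a smaller expected supremum (Sudakov–Fernique).
- For closed symmetric convex sets $G,G'$, we have $\mathbb P(\gamma\in G\cap G')\ge\mathbb P(\gamma\in G)\,\mathbb P(\gamma\in G')$ [21].

Let $u_1,\dots,u_s\in[-1,1]^k$. Let $\Pi$ be an orthogonal projection in $\mathbb R^s$, and put $g=\Pi\gamma$. The next lemma uses Maurey's sampling argument, in the localized form of [7].

**Lemma A.1.** Let $r\ge1$ be an integer. Let $\varphi_1,\dots,\varphi_s:[-r,r]\to\mathbb C$ be $1$-Lipschitz and bounded by $1$. Then
$$\sup_{\|\xi\|_1\le r}\Big|s^{-1/2}\sum_lg_l\varphi_l(\langle\xi,u_l\rangle)\Big|$$
is a $1$-Lipschitz function of $\gamma$, and its mean is at most $K\sqrt{L(r^2)}$.

*Proof.* The Lipschitz property follows from the Cauchy–Schwarz inequality. For the mean we may take the $\varphi_l$ real. Call the process $Z$, and put
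$$\|\xi\|_*^2=s^{-1}\sum_l\langle\xi,u_l\rangle^2,\qquad G(\xi)=s^{-1/2}\sum_l\gamma_l\langle\xi,u_l\rangle.$$

Let $\mathcal N$ be the set of averages of $r^2$ vectors from $\{0,\pm re_1,\dots,\pm re_k\}$. Then $\#\mathcal N\le\binom{2k+r^2}{2k}\le e^{2L(r^2)}$. By independent sampling, every $\xi$ with $\|\xi\|_1\le r$ is the mean of a random $\hat\xi\in\mathcal N$ with $\mathbb E\|\hat\xi-\xi\|_*^2\le1$. So the cells
$$A_\eta=\{\xi:\|\xi\|_1\le r,\ \|\xi-\eta\|_*\le1\},\qquad\eta\in\mathcal N,$$
cover the ball.

For $\xi\in A_\eta$ we have $\mathbb E\|\hat\xi-\eta\|_*\le2$. Averaging over $\hat\xi$ gives, with $0/0=0$,
$$G(\xi-\eta)\le2\max_{\eta'\in\mathcal N}\frac{|G(\eta'-\eta)|}{\|\eta'-\eta\|_*}.$$
Thus $\mathbb E\sup_{A_\eta}G\lesssim\sqrt{L(r^2)}$. The increments of $\pm Z$ are no larger than those of $G$, so the same bound holds for $\mathbb E\sup_{A_\eta}(\pm Z)$. These $2\#\mathcal N$ suprema are $1$-Lipschitz in $\gamma$. By concentration, taking their maximum adds at most $K\sqrt{L(r^2)}$. □

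Now let $z_1,\dots,z_s$ be $(C/t)$-shattered by $\mathcal B_C$. Take $p$ and $H$ from Definition 2.3, and put $N=t^2/p^2\ge1/4$. We must show $s\lesssim NH$, so we may assume $s\ge2000N$. The plan, which goes back to Gluskin [14], is to find a vector of large $\ell^1$-norm in a convex set of not too small Gaussian measure.

**First step: duality.** Let $\bar z$ be the centre of the bounding box of the points, and let $b_j\ge0$ be its half-lengths. Write $z_l=\bar z+(b_ju_{l,j})_j$ with $u_l\in[-1,1]^k$. Every rectangle $X$ containing the points satisfies $|\xi|_{X,x_0}\ge\sum_jb_j|\xi_j|$ for all $x_0\in X$.

Let $\Pi$ project onto the orthogonal complement of the vectors $(q(u_l))_l$, where $q$ runs over the polynomials of degree less than $p$. By Lemma 2.4(a), its rank is at least $s-4N$. Put
$$Z(\xi)=s^{-1/2}\sum_lg_le^{i\langle\xi,u_l\rangle}.$$
Since $\sum_lg_l=0$, Definition 2.1 gives
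$$\Big|\sum_lg_lf(z_l)\Big|\le C\sqrt s\,\sup_{\xi\ne0}\frac{|Z(\xi)|}{\|\xi\|_1}$$
for every $f\in\mathcal B_C(X)$. Apply this to the two functions that realize the patterns $\pm(\operatorname{sign}g_l)_l$, and subtract. We obtain
$$\|g\|_1\le t\sqrt s\,\sup_{\xi\ne0}\frac{|Z(\xi)|}{\|\xi\|_1}.\tag{7}$$

**Second step: low frequencies.** Write $\xi=a\eta$ with $\|\eta\|_1=p$ and $0<a\le1/6$. By the choice of $\Pi$,
$$Z(\xi)=\sum_{j\ge p}(ia)^j\,s^{-1/2}\sum_lg_l\frac{\langle\eta,u_l\rangle^j}{j!}.$$
For $j\ge p$, the function $x^j/j!$ and its derivative are bounded on $[-p,p]$ by $j^j/j!\le e^j$. Lemma A.1 gives
$$\mathbb E\sup_{a,\eta}\frac{|Z(a\eta)|}a\lesssim\sum_{j\ge p}(e/6)^j\sqrt{L(p^2)}\lesssim2^{-p}p\sqrt{L(1)}\lesssim\sqrt H.$$
So with probability at least $1/2$,
$$|Z(\xi)|\le K\sqrt H\,\|\xi\|_1/p\tag{8}$$
holds for all $\|\xi\|_1\le p/6$.

**Third step: high frequencies.** Put $r=\min\{p,k\}$. For each $j\ge0$, cover the $\ell^1$-ball of radius $2^jp$ by $n_0$ $\ell^1$-balls of radius $2^jr$. If $p\le k$, we can take $n_0=1$. If $p>k$, a volume comparison gives $n_0\le(1+2p/k)^k\le3^k\binom{k+p-1}k$, and $H\ge k\log2$. In both cases $n_0\le4Ne^{2H}$.

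On a covering ball with centre $\eta$, apply Lemma A.1 with $\varphi_l(x)=e^{i\langle\eta,u_l\rangle}e^{ix}$. Since $L(4^jr^2)\le4^jH$, the supremum of $|Z|$ on that ball is at most $K2^j\sqrt H$, except with probability $\exp(-4^{j+1}H)\le1/16$.

These events, and the event of the second step, are closed symmetric convex sets in $\gamma$. By [21] and $H\geq\log 2$, they hold simultaneously with probability at least
$$\frac12\exp\Big(-2n_0\sum_{j\ge0}e^{-4^{j+1}H}\Big)\ge\frac12e^{-4N}.$$
On their intersection, (8) holds for all $\xi$. Indeed, for $\|\xi\|_1>p/6$, the least $j\ge0$ with $2^jp\ge\|\xi\|_1$ satisfies $2^j\le6\|\xi\|_1/p$.

**Fourth step: conclusion.** We have
$$\mathbb E\|g\|_1=\sqrt{2/\pi}\sum_l\sqrt{\Pi_{ll}}\ge\sqrt{2/\pi}\,(s-4N)\ge s/2,$$
and $\|g\|_1$ is $\sqrt s$-Lipschitz in $\gamma$. Hence $\mathbb P(\|g\|_1<s/4)\le e^{-s/32}<\frac12e^{-4N}$. Some $g$ therefore satisfies both $\|g\|_1\ge s/4$ and (8) for all $\xi$. Now (7) gives $s\lesssim t^2H/p^2$. □

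## B Proof of Proposition 2.7

Take $p$ and $H$ from Definition 2.3, and now put $N=\lceil t^2/p^2\rceil$. By Lemma 2.4(a), $N\le\binom{k+p}k$ and $N\asymp t^2/p^2$. If $NH$ is bounded by an absolute constant, one point and two constant functions suffice. We may therefore assume that $NH$ is large. In particular, $p>k$ or $k\ge4$.

Norms of functions refer to the uniform probability measure on $(-1,1)^k$. The mean of $e^{i\langle\xi,z\rangle}$ is $\kappa(\xi)=\prod_j(\sin\xi_j)/\xi_j$. The elementary inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ gives
$$\kappa(\xi)^2\le\prod_j(1+\xi_j^2/3)^{-1}\le(1+\|\xi\|_2^2/3)^{-1}.\tag{9}$$

We consider random functions
$$u(z)=N^{-1/2}\sum_{j=1}^N\epsilon_je^{i\langle\xi_j,z\rangle},\qquad\|\xi_j\|_1\le Kp,$$
where the $\epsilon_j$ are independent uniform signs, independent of the $\xi_j$. They satisfy $\mathbb E\|u\|_2^2=1$ and $\mathbb E\|u\|_4^4\le3$. The first two steps choose the law of the frequencies so that there is a set of *good* outcomes $u'$, of probability at least $1/24$, with
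$$\mathbb P_u\big(\|u-u'\|_2\le1/16\big)\le e^{-cNH}\quad\text{for every good }u'.\tag{10}$$

**First step: the case $p\le k$ and $k\ge4$.** Split the coordinates into two groups, of sizes $k_2=\lfloor k/4\rfloor$ and $k_1=k-k_2$. For $x\ge1$ we have $(1+3x/20)^5\ge1+x$. Hence
$$\binom{k_1+5p}{k_1}=\prod_{j\le5p}\Big(1+\frac{k_1}j\Big)\ge\prod_{j\le p}\Big(1+\frac{3k}{20j}\Big)^5\ge\binom{k+p}k\ge N.$$
So there are distinct $\alpha_1,\dots,\alpha_N\in\pi\mathbb Z^{k_1}$ with $\|\alpha_j\|_1\le5\pi p$. Their exponentials are orthonormal.

In the second group we represent words of length $m=\min\{p^2,k_2\}$ over $2b$ letters by vectors.

- If $p^2\le k_2$, use $m$ disjoint blocks of $b=\lfloor k_2/m\rfloor$ coordinates. A letter is one of the vectors $\pm e_j/p$ in its block.
- If $p^2>k_2$, put $b=\lfloor p/\sqrt m\rfloor$. Each coordinate carries a letter from $\{\pm1,\dots,\pm b\}/\sqrt m$.

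In both cases the vectors have $\ell^1$-norm at most $p$, and each differing letter adds at least $1/m$ to the squared Euclidean distance. By (2), $m\log(2b)\gtrsim H$.

Among words of length $m$ over $a\ge2$ letters, a Hamming ball of radius $m/8$ has at most $(8ea)^{m/8}\le a^{3m/4}$ elements. Greedy selection therefore gives a set $\mathcal C$ of at least $(2b)^{m/4}\ge e^{cH}$ vectors with pairwise squared distances at least $1/8$. By (9), distinct $\eta,\eta'\in\mathcal C$ satisfy $2-2|\kappa(\eta-\eta')|\ge1/25$.

Take $\xi_j=(\alpha_j,\eta_j)$, with the $\eta_j$ independent and uniform in $\mathcal C$. By orthogonality,
$$\|u-u'\|_2^2\ge\frac{\#\{j:\eta_j\ne\eta_j'\}}{25N}.$$
So $\|u-u'\|_2\le1/16$ forces the two sequences to differ in at most $N/8$ places. By the same bound on Hamming balls, this has probability at most $(\#\mathcal C)^{-N/4}$. Thus (10) holds with every outcome good.

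**Second step: the case $p>k$.** Let the $\xi_j$ be independent and uniform on $[-Bp/k,Bp/k]^k$, where $B$ is a large absolute constant. Put $\lambda=40+\frac14k\log k$, so that $\lambda\asymp H$.

We have $N\le(2ep/k)^k$ and $\int_{\mathbb R}(1+x^2/3)^{-l}dx\le\pi\sqrt{3/l}$ for integers $l\ge1$. By (9), for every fixed $\xi$,
$$N\,\mathbb E\,\kappa(\xi-\xi_1)^{2l}\le(15/B)^k\,l^{-k/2}.$$
Splitting the following sum at $l=\sqrt k$ gives
$$\sum_{l\ge1}\frac{\lambda^{2l}}{(2l)!}\,l^{-k/2}\le e\lambda^{2\sqrt k}+e^\lambda k^{-k/4}\le K^k.$$
We can therefore fix $B$ so that $\mathbb E\cosh(\lambda\kappa(\xi-\xi_1))\le1+1/N$ for all $\xi$.

For an outcome $u'$, put $\Psi(\xi)=\sum_j\epsilon_j'\kappa(\xi-\xi_j')$, and let $m(u')=\mathbb E_{\xi_1}\cosh(\lambda\Psi(\xi_1))$. Then $\mathbb E\,m(u')\le(1+1/N)^N\le e$. Call $u'$ good if $\|u'\|_2^2\ge1/2$ and $m(u')\le24e$. By the Paley–Zygmund and Markov inequalities, this has probability at least $1/12-1/24=1/24$.

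If $u'$ is good and $\|u-u'\|_2\le1/16$, then
$$\langle u,u'\rangle=N^{-1}\sum_j\epsilon_j\Psi(\xi_j)\ge1/4.$$
By Chernoff's bound, this has probability at most $(24e\cdot e^{-\lambda/4})^N\le e^{-\lambda N/8}$. This proves (10).

**Third step: from separation to shattering.** The good outcomes with $\|u\|_4^4\le144$ have probability at least $1/48$. By (10), a maximal $(1/16)$-separated family of them has at least $e^{cNH}/48$ members.

View the real and imaginary parts of $u$ as one real function on two copies of the cube. Truncate it at a large absolute level $B'$. This changes $u$ by at most $\|u\|_4^2/B'\le12/B'$ in $L^2$, so the family remains separated by an absolute constant.

We now use [18, Theorem 1]. For $0<\varepsilon<1$, a family of functions bounded by $1$ that is $\varepsilon$-separated in $L^2$ of a probability measure has at most $(2/\varepsilon)^{Kv}$ members. Here $v$ is the largest size of a set that the family $c\varepsilon$-shatters.

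After division by $B'$, this gives a set of at least $cNH$ points that is shattered at an absolute scale. At least half of them lie in one copy of the cube, and we let $A$ be this half.

Given $\omega\in\{\pm1\}^A$, take the members realizing $\omega$ and $-\omega$. Let $f_0$ be the real or imaginary part of their difference, according to the copy. Truncation is monotone and $1$-Lipschitz, so $\omega_zf_0(z)\ge c$ on $A$.

The function $f_0$ is a real exponential sum. Its frequencies have $\ell^1$-norm at most $Kp$, and its coefficients have absolute sum at most $2\sqrt N$. For small $\eta>0$, the function $f_0(z)e^{-\eta\|z\|_2^2}$ is still at least $c/2$ in absolute value on $A$, with the same signs. It has a Fourier density, and it belongs to $\mathcal B_{K\sqrt Np}([-1,1]^k)$ with base point $0$.

Since $\sqrt Np\lesssim t$, multiplying it by $cC/t$ gives the required function. Finally, $\#A\gtrsim NH\ge V_k(t)$. □

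## C Neural Network Architecture in Theorems 3.2 and 4.2

The network $\Phi_\Omega$ consists of one block for each thick index $m$. Write $z=\pi_m(x)$.

- The first hidden layer computes $\sigma(\pm x_j)$ and the amounts by which $x$ violates the sides of $U_m^-$. Both $z$ and $\rho_m(x)$ are affine functions of these values.
- The second computes the hidden neurons of $\phi_m(z^{i_m})$, the values $\sigma(\pm z_{i_m})$, the terms of the unmarked sides in $\psi_m$, and two neurons whose difference is $a_m(x)$.
- The third computes the truncation in $\psi_m$ with two neurons. It passes on $a_m(x)$ and the sum over the unmarked sides, which are non-negative.
- The fourth computes $\psi_m(z)$ and passes on $a_m(x)$.
- The fifth computes $\sigma(a_m(x)-\psi_m(z))$ and passes on $a_m(x)$.

Since $\min\{a,\psi\}=a-\sigma(a-\psi)$, the output $\Phi_\Omega(x)$ is affine in the fifth layer. Each block has at most $KdM^2T^2$ neurons. Padding with zero weights gives one architecture for all $\Omega$, with at most $KdM^3T^2$ neurons.

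For Theorem 4.2, run three such networks in parallel. One further hidden layer gives $u=\min\{\Phi_1,\Phi_2\}$ and $u'=\max\{\Phi_1,\Phi_2\}$. A second gives the median $u+\sigma(\Phi_3-u)-\sigma(\Phi_3-u')$. The result has seven hidden layers.
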